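# Which Auctions Withstand Absolute Commitments with Side Payments?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landis and Schwartzbach call a game *Stackelberg resilient* if its equilibrium payoffs survive when the agents, in any order, make irrevocable commitments that condition on one another. They ask how to design resilient mechanisms. We study this question for finite games among risk-neutral agents whose commitments can also send messages and money. In this setting, a game is resilient exactly when the amounts that the agents can guarantee themselves add up to the maximum total utility. Otherwise, if large enough payments can be promised, the first agent to commit takes essentially the whole difference.

For a fixed set of bidders with independent, private, gross substitutes valuations, we give a resilient auction that is efficient, budget balanced and ex post individually rational. It runs in polynomial time from one sample per bidder. Gross substitutes is the exact boundary. Any other valuation, together with additive valuations and reserve prices, yields a market in which every deficit-free resilient auction makes the bidders' defensive strategies inefficient or exposes them to a loss.

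With independent subadditive valuations, each bidder can still be guaranteed half of her expected efficient surplus without risking a loss. For general valuations no constant fraction is possible. Finally, if independent valuations each leak with any positive probability, then the bidders' total utility in a resilient auction must be additively separable.

## 1 Introduction

We study the design of mechanisms for agents who can make *absolute commitments*. Such a commitment cannot be revoked, and it can react to the commitments that other agents make later. Smart contracts are the motivating example. Since smart contracts hold funds, we also let a commitment demand and promise payments.

Consider two bidders for one item, each of whom independently values it at 0 or 8 with equal probability. The available surplus is 6 in expectation, and in a second-price auction each bidder expects 2. Suppose the first bidder deploys the following contract.

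> "*Let me bid for you, and hand me your expected profit less one cent. If you do not commit to this, I will bid 8.*"

The second bidder earns nothing by refusing. She accepts, and the first bidder collects almost all of the surplus.

Now change the auction. A lone high bidder takes the item and pays the other bidder 2. If both bid high, a random winner pays the other 4. A truthful bidder expects $(6+0)/2=3$ against a low bid and $(4+2)/2=3$ against a high bid, and she never makes a loss. No threat can hurt her. The two guarantees also exhaust the surplus, so no promise can help both bidders. We will show that every resilient game works in this way, and we will determine the valuation classes that admit such an auction.

The model of absolute commitments is due to Hall-Andersen and Schwartzbach [HAS21], who proved that its equilibria are PSPACE-hard to compute. Ordered conditional commitments appear earlier in [HBF07]. Landis and Schwartzbach [LS24a] defined Stackelberg resilience, analyzed two escrow mechanisms, and left open how resilient mechanisms can be designed. They also attacked first-price auctions, second-price auctions and EIP-1559 under public valuations [LS23], and a model of decentralized exchange with side payments [LS24b]. Other models of committed side payments are studied in [JW05, GOC25]. The use of promises that never have to be paid is familiar from [MT04].

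The closest positive results come from work on collusion, such as [CK06]. Csóka [Csó06, Csó21] introduced equilibria in which guaranteed payoffs add up to the optimum, and observed that they resist collusion. For independent private values he obtained them by processing reports one at a time, an idea that also appears in [CR85]. Safronov [Saf18] gave a closely related mechanism. These mechanisms use exact expectations and can leave a truthful agent with a loss, which on a blockchain has to be covered by a deposit.

The guarantee condition and the sequential processing are theirs. We show that absolute commitments make the condition necessary, and we determine when it can be met without deposits.

### 1.1 Our Results

We keep the commitment model of [HAS21, LS24a] and add a *ledger* to the game: the agents may exchange private messages before playing and make payments afterwards. A game is *ledger resilient* if it is Stackelberg resilient alongside every ledger. Let $\Delta$ be the maximum total utility minus the sum of the amounts that the agents can individually guarantee. A strategy that attains an agent's guarantee is called *safe*.

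**Theorem 1 (Characterization, Theorems 5 and 6).** *A finite game with at least two risk-neutral agents and utilities in money is ledger resilient if and only if $\Delta=0$. For every $\varepsilon>0$ there is a ledger with which, when all agents can commit, the first of them gains at least $\Delta-\varepsilon$ over her guarantee in every equilibrium. If $\Delta>0$ and the game has a unique equilibrium payoff vector, then arbitrarily small payments suffice to create a different one.*

Our main result concerns auctions. We say that an auction *resiliently implements* an outcome *without deposits* if it is ledger resilient, and safe strategies produce that outcome and are ex post individually rational.

**Theorem 2 (Substitutes, Theorems 7 and 8).** *Let $\mathcal V$ be a class of monotone valuations that contains the additive ones and is closed under renaming items and adding worthless items. The following are equivalent.*

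1. *Every valuation in $\mathcal V$ is gross substitutes.*
2. *In every market with independent, finitely supported private valuations from $\mathcal V$ and nonnegative reserve prices, some deficit-free auction resiliently implements an efficient allocation without deposits.*

*When they hold, the auction can be budget balanced and run in polynomial time from one sample per bidder.*

Gross substitutes is known to be a maximal domain for Walrasian equilibrium [GS99] and for Vickrey payoffs to lie in the core [AM02]. Our obstruction is a different one, and comes from matchings in a random bipartite graph.

Beyond this boundary, we ask how much of the surplus can be protected.

**Theorem 3 (Partial Resilience, Theorems 9 and 10).** *For independent, finitely supported subadditive valuations, there is a budget-balanced auction in which truthful bidding never causes a loss and guarantees each bidder half of her expected surplus in an efficient allocation. For $n$ independent single-minded bidders, ex post individually rational strategies in a deficit-free auction may guarantee only an $O(\log\log n/\log n)$ fraction of the optimal surplus.*

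The attacks in [LS23] assume public valuations. Our last result shows that even a small leak is incompatible with exact resilience.

**Theorem 4 (Privacy, Theorem 11).** *Suppose valuations are independent and finitely supported, and each is revealed to the other bidders with probability $\rho>0$. Then the bidders' total utility in any resiliently implemented outcome is additively separable in their valuations, whatever the deposits. In particular, $k$ slots cannot be resiliently and efficiently allocated among $n>k$ unit-demand bidders who share three possible values above the reserve price.*

## 2 Preliminaries

All games are finite, have perfect recall, and have $n\ge2$ risk-neutral agents with utilities in money. An *equilibrium* is a subgame perfect equilibrium in behavioral strategies, so one always exists. Payoffs are expectations over all chance moves. We write $G\cong G'$ if the two games have the same set of equilibrium payoff vectors.

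A base game $G$ starts with a chance move that draws $\theta\in\Theta=\prod_i\Theta_i$ from a prior $p$ and tells agent $i$ her type $\theta_i$. Each marginal $p_i$ has full support. The agents then play an extensive form $M$ that does not depend on $\theta$ and may have its own chance moves and information sets. Let $\Sigma_i$ be the set of pure strategies of $i$ in $M$, and let $u_i(\theta,s)$ be her expected utility under the profile $s$. An ordinary extensive-form game is the case $|\Theta|=1$.

### 2.1 Absolute Commitments and Ledgers

We follow [HAS21, LS24a]. A *cut* for agent $i$ keeps a nonempty set of actions at each of her information sets. In the game $C_i(H)$, she publicly chooses a cut of $H$, and the cut game is then played. For a list $P$ of distinct agents, let
$$C_P(H)=C_{P(1)}\bigl(C_{P(2)}(\cdots C_{P(k)}(H))\bigr).$$
A commitment therefore restricts its owner's play in $H$ separately for each sequence of later commitments. Commitments precede all chance moves and may prescribe different actions for different types. We call $P(1)$ the *leader* and the others *followers*. The game $H$ is *Stackelberg resilient* if $C_P(H)\cong H$ for every order $P$ of all the agents.

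A *ledger* is a triple $L=(K,\beta,\delta)$ consisting of a positive integer and two positive reals. The game $G^L$ proceeds as follows.

1. Types are drawn, and each agent privately receives an independent uniform coin from $[K]$.
2. In each of two rounds, every agent sends every other agent a private message from $[K]$.
3. The agents play $M$.
4. Every agent pays every other agent a multiple of $\delta$ in $[0,\beta]$.

**Definition 1 (Ledger Resilience).** A game $G$ is *ledger resilient* if $G^L$ is Stackelberg resilient for every ledger $L$.

## 3 Ledger Resilient Games

In this section, we show that a single number determines whether a game is ledger resilient.

**Definition 2 (Extractable Value).** The *guarantee* of agent $i$ and the *maximum total utility* are
$$m_i=\max_{\sigma_i}\ \min_{\tau:\Theta_{-i}\to\Sigma_{-i}}\mathbb E\,u_i\bigl(\theta,\sigma_i(\theta_i),\tau(\theta_{-i})\bigr),\qquad w=\mathbb E\max_s\sum_iu_i(\theta,s),$$
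where $\sigma_i$ maps types to mixed strategies. A maximizer $\sigma_i$ is *safe*. The *extractable value* of $G$ is $\Delta=w-\sum_im_i$.

When everyone plays safely, each agent $i$ gets at least $m_i$. Hence $\Delta\ge0$.

**Theorem 5.** *Let $G$ be a base game.*

1. *For every ledger $L$ and every list $P$, possibly empty, each equilibrium of $C_P(G^L)$ or $C_P(G)$ gives each agent $i$ a payoff in $[m_i,m_i+\Delta]$.*
2. *For every $\varepsilon>0$ there is a ledger $L$ such that, for every order $P$ of all the agents, each equilibrium of $C_P(G^L)$ gives the leader at least $m_{P(1)}+\Delta-\varepsilon$.*
3. *$G$ is ledger resilient if and only if $\Delta=0$.*

*Proof.* (1) Agent $i$ can cut nothing, send constant messages, ignore what she receives, play safely and pay nothing. Once the other agents' coins and random choices are fixed, their strategies in $M$ are a function of $\theta_{-i}$. So she gets at least $m_i$. Payments cancel, so the payoffs sum to at most $w$, which gives the upper bound.

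(2) Choose $U\ge1$ with $|u_i|\le U$ for all $i$, and let $\eta=\min(1/2,\varepsilon/3n)$. Let $\beta=4U$, and choose $\delta\le\eta$ such that $\beta$ is a multiple of $\delta$.

By the minimax theorem, for each $i$ some lottery over maps $\tau$ holds $i$ to $m_i$. Take $K$ so large that a lottery with probabilities in $\frac1K\mathbb Z$ holds her to $m_i+\eta$, and call it the *punishment* of $i$. Also take $K$ large enough that a message can encode a type, or a pure strategy together with a list of payments.

Rename the agents so that $P=(1,\dots,n)$. A follower is *obedient* if she makes the following commitment, which ignores all later commitments.

> "*I send my type to agent 1 in the first round, and all my other messages are constant. I play the strategy and make the payments that agent 1 names in the second round.*"

Let $N$ be the set of followers who are not obedient. Consider the following commitment for the leader.

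- If $N=\emptyset$, she has everyone play a profile that maximizes total utility at $\theta$. She orders a fixed payment between herself and each follower $j$ that puts the expected payoff of $j$ in $[m_j+2\eta,m_j+3\eta]$. This payment is at most $2U+3\eta\le\beta$.
- If $N\ne\emptyset$, she pays $4U$ to each obedient follower. She and the obedient followers make no other payments and send only constant messages to $N$. If $N=\{i\}$, they play the punishment of $i$, drawn with the leader's coin. Otherwise they play fixed strategies.

Fix an equilibrium of the subgame that follows this commitment. Suppose the followers before $i$ were obedient and $i$ is not, and let $Y_j$ denote the resulting payoff of $j$. Any later follower $j$ can secure $3U$ by being obedient. By subgame perfection,
$$\mathbb E[Y_j\mathbf 1_{j\in N}]\ge3U\Pr[j\in N]\qquad(j>i).$$
No money enters $N$, so $\sum_{j\in N}Y_j\le\sum_{j\in N}u_j$. Together these give
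$$\mathbb E\,Y_i\le\mathbb E\,u_i-2U\,\mathbb E\bigl[|N|-1\bigr].$$
The set $N$ is determined before types and coins are drawn. When $N=\{i\}$, the messages tell $i$ nothing and she faces her punishment. Hence $\mathbb E\,u_i\le m_i+\eta+2U\Pr[|N|>1]$, and so $\mathbb E\,Y_i\le m_i+\eta$.

By backward induction from agent $n$, every follower whose predecessors were obedient strictly prefers to be obedient. The commitment therefore earns the leader at least $w-\sum_{j>1}(m_j+3\eta)\ge m_1+\Delta-\varepsilon$.

(3) If $\Delta=0$, then all the games in (1) have the single equilibrium payoff vector $m$. If $\Delta>0$, apply (2) with $\varepsilon<\Delta/2$. Agent 1 gets more than $m_1+\Delta/2$ when she leads. She gets at most $m_1+\varepsilon$ when she follows, because everyone gets at least their guarantee and the total is at most $w$. These two games cannot both be equivalent to $G^L$. ∎

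For games of perfect information, each of $w,m_1,\dots,m_n$ is computed by one backward induction. Ledger resilience of such a game is thus decided in $n+1$ passes over the tree.

The attack above promises large payments off the equilibrium path. Small payments already suffice to disturb a unique equilibrium.

**Theorem 6.** *Suppose all equilibria of $G$ have the same payoff vector $u^*$, and $\Delta>0$. For every $\beta>0$ there are a ledger $L=(K,\beta,\delta)$ and an order $P$ with $C_P(G^L)\not\cong G$.*

*Proof.* We first find a joint plan whose payoffs $u'$ satisfy $u'_j>u^*_j$ for $j<n$ and $u'_n>m_n$. If some agent gets more than her guarantee in $u^*$, rename her $n$, play an equilibrium, and let her pay everyone a small amount. Otherwise $\sum_iu_i^*=w-\Delta$. In that case, maximize total utility with a small probability, play an equilibrium the rest of the time, and share the gain by small payments.

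For large $K$ and small $\delta$, agent 1 can run a close approximation of this plan with her coin. This gives a pure profile $s$ of $G^L$ whose payoffs, again called $u'$, satisfy the same strict inequalities. Likewise, agents $1,\dots,n-1$ have a pure profile $s'$ that holds agent $n$ below $u'_n$.

Let $P=(1,\dots,n)$ and let $\sigma$ be an equilibrium of $C_P(G^L)$. We may assume that its payoff vector is $u^*$. For each $1<j<n$, choose commitments $\omega^j=(\omega^j_1,\dots,\omega^j_{j-1})$ of the earlier agents after which $j$ expects at most $u^*_j$ under $\sigma$. These exist by averaging. No commitment of $j$ at $\omega^j$ earns her more than $u_j^*$.

Define commitments $\kappa_n,\dots,\kappa_1$ in this order. The commitment $\kappa_i$ plays $s_i$ if every later agent $j$ chooses $\kappa_j$. Otherwise, let $j$ be the first later agent who does not.

- If $j=n$, then $\kappa_i$ plays $s'_i$.
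- If $j<n$, then $\kappa_i$ makes the cut that $\omega^j_i$ makes against $\omega^j_{i+1},\dots,\omega^j_{j-1}$ followed by the actual commitments of $j,\dots,n$.

If $1<j<n$ deviates after $\kappa_1,\dots,\kappa_{j-1}$, the remaining game is the same as the one after that choice at $\omega^j$. Play $\sigma$ there, so that she gets at most $u^*_j<u'_j$. If agent $n$ is the first to deviate, she gets less than $u'_n$. Hence the subgame after $\kappa_1$ has an equilibrium with payoffs $u'$. It extends to an equilibrium of $C_P(G^L)$ in which agent 1 gets at least $u'_1>u^*_1$. ∎

As an example, consider the escrow mechanism that [LS24a] prove Stackelberg resilient. The price is $x$, the item is worth $y$ to the buyer and $x'$ to the seller, and $y>x>x'$. The seller can hold the buyer to 0 by not sending the item and forfeiting any dispute. Since the buyer gets $y-x$ in equilibrium, $\Delta\ge y-x$. So this mechanism is not ledger resilient.

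It can be repaired using the same oracle, which errs with probability $\gamma<1/2$. Let a buyer who disputes pay the seller $x+\frac{\gamma y}{1-2\gamma}$ if the oracle says that the item was sent, and $x-\frac{(1-\gamma)y}{1-2\gamma}$ otherwise. Her expected payment is $x$ if it was sent and $x-y$ if it was not. The buyer now guarantees $y-x$ and the seller guarantees $x-x'$, so $\Delta=0$.

## 4 Resilient Auctions

In this section, we construct a resilient auction for gross substitutes.

A *market* has a finite set $J$ of items with reserve prices $r_j\ge0$, and we write $r(S)=\sum_{j\in S}r_j$. The type of bidder $i$ determines her *valuation*, a monotone function $v_i:2^J\to\mathbb R$ with $v_i(\emptyset)=0$. The market is *independent* if the types are the valuations themselves and $p$ is a product distribution. The optimal surplus is
$$W(v)=\max_X\sum_i\bigl(v_i(X_i)-r(X_i)\bigr),$$
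where $X$ ranges over allocations of disjoint bundles. We use the same notation when some bidders are omitted.

An *auction* is an extensive form whose leaves carry an allocation $X$ and payments $t_i$ of either sign, with $u_i=v_i(X_i)-t_i$. The seller is not a player. The auction is *deficit-free* if $\sum_it_i\ge\sum_ir(X_i)$ at every leaf, and *budget balanced* if equality always holds.

A *rule* assigns to each $\theta\in\Theta$ a lottery over allocations and an expected revenue. It is *efficient* if its allocations attain $W$ on the support of $p$.

**Definition 3 (Resilient Implementation).** An auction *resiliently implements* a rule *with deposit $D$* if its game is ledger resilient, and some profile of safe strategies produces the rule and gives every bidder expected utility at least $-D$ at every $\theta\in\Theta$. If $D=0$, we say *without deposits*.

The requirements are placed on safe strategies because these are what a threatened bidder falls back on. This asks for more than the existence of one good equilibrium. When $\Delta=0$, every safe profile is a Nash equilibrium. Theorem 8 below therefore also excludes resilient auctions all of whose Nash equilibria are efficient and ex post individually rational.

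Given a rule, let $F(\theta,b)$ be the expected total value, to bidders of types $\theta$, of the allocation at $b$, minus the revenue at $b$. Put $F(\theta)=F(\theta,\theta)$. Let $Q_i$ be the set of distributions of $(\theta_i,b_{-i})$, where $\theta\sim p$ and $b_{-i}\in\Theta_{-i}$ is generated from $\theta_{-i}$ and independent randomness.

**Lemma 1.** *A rule is resiliently implementable with deposit $D$ if and only if the following hold.*

1. *$F(\theta,b)\le F(\theta)$ for all $\theta$ in the support of $p$ and all $b\in\Theta$.*
2. *There are functions $g_i:\Theta\to[-D,\infty)$ with $\sum_ig_i=F$ and $\mathbb E_qg_i\ge\mathbb E_pg_i$ for all $i$ and all $q\in Q_i$.*

*Proof.* Let $\sigma$ be an implementing safe profile and put $g_i(\theta)=u_i(\theta,\sigma(\theta))$. Since $\Delta=0$, we have $\mathbb E_pg_i=m_i$ and $\mathbb E_pF=w$. The second equality means that $\sigma(\theta)$ maximizes total utility at every $\theta$ in the support. Comparing it with $\sigma(b)$ gives (1). If the others generate $b_{-i}$ and play $\sigma_{-i}(b_{-i})$, then bidder $i$ gets $\mathbb E_qg_i$. This is at least $m_i$, which gives (2).

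Conversely, ask for reports $b$, allocate as the rule does, and charge bidder $i$ her reported expected value minus $g_i(b)$. Truthful reporting guarantees $\mathbb E_pg_i$ by (2), and $w=\mathbb E_pF$ by (1). So $\Delta=0$ and truthful reporting is safe. ∎

The *demand* of a valuation $v$ at prices $\pi\ge0$ is the set of maximizers of $v(S)-\pi(S)$. The valuation is *gross substitutes* if, whenever $S$ is demanded and some prices rise, the items of $S$ whose prices did not rise are contained in a bundle demanded at the new prices. Examples include additive valuations, unit-demand valuations, and all submodular valuations on two items.

**Lemma 2 (Ausubel, Milgrom [AM02]).**

1. *A valuation $v$ is gross substitutes if and only if $\pi\mapsto\max_S(v(S)-\pi(S))$ is submodular on nonnegative price vectors.*
2. *If all valuations are gross substitutes, then the maximum total value of an allocation is a submodular function of the set of participating bidders.*

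Part (2) applies to $W$, since reserve prices amount to an additional bidder with the additive valuation $r$.

**Mechanism 1.**

1. Each bidder submits a sealed bid $b_i\in\Theta_i$.
2. Independent samples $z_i\sim p_i$ are drawn.
3. For $0\le i\le n$, let $H_i=W(b_1,\dots,b_i,z_{i+1},\dots,z_n)$ and $Z_i=W(z_{i+1},\dots,z_n)$. Let
$$g_i=(H_i-H_{i-1})+(Z_{i-1}-Z_i).$$
4. An allocation $X$ attaining $W(b)$ is chosen, and bidder $i$ pays $b_i(X_i)-g_i$.

The first bracket is a sampled version of the sequential transfers in [CR85, Csó21]. The second bracket uses the same samples, and it cancels any loss caused by the first when valuations are gross substitutes.

**Theorem 7.** *In every independent market, Mechanism 1 is budget balanced and ledger resilient, and truthful bidding is safe and efficient. If all valuations are gross substitutes, then a truthful bidder has nonnegative utility for all bids of the others and all samples, and the mechanism runs in polynomial time given value oracles.*

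*Proof.* We have $H_0=Z_0$ and $Z_n=0$, so $\sum_ig_i=H_n=W(b)$. The payments therefore sum to $\sum_ir(X_i)$. In particular, total utility never exceeds $W(v)$, and $w=\mathbb EW$.

A truthful bidder $i$ has utility $g_i$. Her bid and the sample $z_i$ have the same distribution, and both are independent of the other bids and samples. Hence $\mathbb EH_i=\mathbb EH_{i-1}$, whatever the others bid, and she guarantees $\mathbb E[Z_{i-1}-Z_i]$. These amounts sum to $\mathbb EZ_0=w$. Thus $\Delta=0$, truthful bidding is safe, and Theorem 5 gives resilience.

Now assume gross substitutes, and let $A=W(b_1,\dots,b_{i-1},z_{i+1},\dots,z_n)$. Adding a bidder cannot lower $W$, so $H_i\ge A$. By Lemma 2(2), the marginal contribution of $z_i$ can only grow when $b_1,\dots,b_{i-1}$ are removed. That is, $H_{i-1}-A\le Z_{i-1}-Z_i$. Together these give $g_i\ge0$.

The mechanism solves $O(n)$ allocation problems, each of which takes polynomial time for gross substitutes [NS06]. ∎

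This covers the sale of slots in a block at a base fee. Note that the set of bidders must be fixed, since losers may receive rebates. We also do not claim that truthful bidding is a dominant strategy.

## 5 Necessity of Substitutes

We now show that any departure from gross substitutes, however small, is enough to rule out Theorem 7's combination of properties for every deficit-free auction. The tool is a counting bound. We think of each bidder as either present or absent, and write $N$ for the set of present bidders.

**Lemma 3.** *Let $\mathcal B$ be a family of subsets of $[n]$ that contains a nonempty set, is closed under taking subsets, and is invariant under a transitive group of permutations. Let $\mu$ be the distribution of a set that contains each bidder independently with probability $\xi\in(0,1)$, conditioned to lie in $\mathcal B$. Suppose that $g_i\ge0$, that $\sum_ig_i\le W$, and that*
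$$(1-\xi)\,g_i(N)+\xi\,g_i(N\cup\{i\})\ge c_i\qquad\text{whenever }i\notin N.$$
*Then $\sum_ic_i\le\xi n\cdot\mathbb E_\mu W/\mathbb E_\mu|N|$.*

*Proof.* If $i\notin N$ and $N'=N\cup\{i\}\in\mathcal B$, then $\mu(N)/\mu(N')=(1-\xi)/\xi$. Hence
$$\mu(N)g_i(N)+\mu(N')g_i(N')\ge c_i\,\mu(N')/\xi.$$
For fixed $i$ these pairs are disjoint. Summing over them and using $g_i\ge0$ gives $\mathbb E_\mu g_i\ge c_i\Pr_\mu[i\in N]/\xi$. By symmetry, $\Pr_\mu[i\in N]=\mathbb E_\mu|N|/n$. Now sum over $i$. ∎

**Theorem 8.** *Let $v$ be a valuation that is not gross substitutes. There is an independent market with reserve prices and 256 bidders, each of whose valuations is additive or a renamed copy of $v$, in which no deficit-free auction resiliently implements an efficient rule without deposits.*

*Proof.* We first isolate a complementarity. By Lemma 2(1), the function $\max_S(v(S)-\pi(S))$ is not submodular. It therefore fails to be submodular in the prices of some two items $x,y$, for some fixed prices $r$ of the other items. For $T\subseteq\{x,y\}$, let
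$$f(T)=\max\{v(S)-r(S\setminus T):S\cap\{x,y\}=T\}.$$
The function $f$ is monotone. If it were submodular, then $f-f(\emptyset)$ would be a gross substitutes valuation on two items, contradicting the choice of $x$ and $y$. So
$$\gamma:=f(\{x,y\})-f(\{x\})-f(\{y\})+f(\emptyset)>0.$$
Put $\alpha=f(\emptyset)$, $r_x=f(\{x\})-\alpha$ and $r_y=f(\{y\})-\alpha$. At these reserve prices, the bidder's best surplus is $\alpha+\gamma$ if she may take both $x$ and $y$, and $\alpha$ otherwise.

*The market.* Take items $x_1,\dots,x_{16},y_1,\dots,y_{16}$ and one bidder for each edge $(k,l)$ of $K_{16,16}$. When present, this bidder has a copy of $v$ in which $x_k$ and $y_l$ play the roles of $x$ and $y$. Her other items are private copies. Reserve prices are copied along with the items. An absent bidder has the zero valuation. If the bidders in $N$ are present and the rest are absent, then
$$W(N)=\alpha|N|+\gamma\,\nu(N),$$
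where $\nu(N)$ is the size of a maximum matching in $N$.

Fix a small $\eta>0$. For $S\subseteq J$, let $e_S$ be the additive valuation with value $r_j+\eta$ for $j\in S$ and value 0 elsewhere. With probability $1-\eta$, a bidder is present or absent with equal probability. With probability $\eta$, she has valuation $e_S$ for a uniformly random $S$. Below, $O(\eta)$ hides constants that depend only on $v$ and $r$.

Suppose an auction as in the statement exists. Take $F$ and $g_i\ge0$ from Lemma 1, and put $c_i=\mathbb E_pg_i$. The auction is deficit-free, so $\sum_ig_i=F\le W$. We bound $\sum_ic_i$ in two ways.

*Lower bound.* Given $\theta$, let $X$ be an optimal allocation and let $b=(e_{X_i})_i$. At $b$, an efficient rule gives each bidder $i$ all of $X_i$. Since $F(b)\ge0$, the revenue at $b$ is at most $\sum_ir(X_i)+\eta|J|$. Lemma 1(1) now gives $F(\theta)\ge F(\theta,b)\ge W(\theta)-\eta|J|$. Therefore
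$$\sum_ic_i\ge128\alpha+\gamma\,\mathbb E\nu-O(\eta),$$
where $\nu$ is the matching number of a uniformly random subgraph of $K_{16,16}$.

Suppose $d=16-\nu\ge1$. By König's theorem, there are $k$ left vertices and $l$ right vertices with no edge between them and $k+l=16+d$. In particular, $k,l\ge d$. Deleting $d-1$ of the left vertices gives at least $d$ edgeless pairs of vertex sets whose sizes sum to 17. Hence
$$\mathbb E[16-\nu]\le\sum_{k=1}^{16}\binom{16}{k}\binom{16}{17-k}2^{-k(17-k)}.$$
The terms $k=1,16$ contribute $32\cdot2^{-16}$ in total. The terms $k=2,15$ contribute $3840\cdot2^{-30}<2^{-16}$. The remaining terms contribute at most $2^{32}\cdot2^{-42}=64\cdot2^{-16}$. We conclude that
$$\sum_ic_i\ge128\alpha+\gamma\,(16-97\cdot2^{-16})-O(\eta).\tag{1}$$

*Upper bound.* Apply Lemma 1(2) with the reports of the other bidders held fixed. Since $0\le g_i\le W$, we get
$$\tfrac12g_i(N)+\tfrac12g_i(N\cup\{i\})\ge c_i-O(\eta)\qquad(i\notin N).$$
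Let $\mathcal B$ be the family of *stars*, meaning edge sets with a common endpoint, including the empty set. With $\xi=1/2$, the distribution $\mu$ is uniform on $\mathcal B$.

There are 32 possible centers, and only single edges have two of them. So there are $32(2^{16}-1)-256$ nonempty stars, each with $\nu=1$. Their sizes sum to $32\cdot16\cdot2^{15}-256=256(2^{16}-1)$. Lemma 3 gives
$$\sum_ic_i\le128\alpha+\gamma\Bigl(16-\frac{128}{2^{16}-1}\Bigr)+O(\eta).\tag{2}$$
Since $\gamma>0$, inequalities (1) and (2) contradict each other for small $\eta$. ∎

Theorems 7 and 8 together prove Theorem 2.

## 6 Partial Resilience

When exact resilience is impossible, Theorem 5(1) still ensures that every bidder receives her guarantee. We now ask how large the guarantees can be without deposits.

Fix an efficient allocation $X^*(v)$ for each profile $v$, and let $\alpha_i=\mathbb E[v_i(X_i^*)-r(X_i^*)]$. Then $\sum_i\alpha_i=\mathbb EW$. A valuation is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

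**Theorem 9.** *Every independent market with subadditive valuations has a budget-balanced sealed-bid auction, allocating efficiently for the bids, in which a truthful bidder $i$ never has negative utility and expects at least $\alpha_i/2$ whatever the others bid. In particular, $\Delta\le\mathbb EW/2$.*

We do not claim that truthful bidding is an equilibrium of this auction. The proof passes to a dual problem, which it solves using an equilibrium of an auxiliary auction with correlated types. The deviation used there is due to Feldman, Fu, Gravin and Lucier [FFGL13].

*Proof.* It suffices to find $g_i\ge0$ with $\sum_ig_i=W$ and $\mathbb E_{v_i}g_i(v_i,b_{-i})\ge\alpha_i/2$ for all $i$ and $b_{-i}$. We can then charge $b_i(X_i^*(b))-g_i(b)$.

Replacing $v_i(S)$ by $\max_{T\subseteq S}(v_i(T)-r(T))$ and $r$ by 0 preserves monotonicity, subadditivity, $W$ and the $\alpha_i$. So assume $r=0$.

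By the minimax theorem, it suffices to satisfy each convex combination of the constraints. Such a combination picks bidder $i$ with probability $\lambda_i$ and then draws $b_{-i}$ from a distribution $\tau_i$. The best $g$ gives all of $W(v)$ to a bidder attaining
$$h(v):=\max_i\lambda_i\,p_i(v_i)\,\tau_i(v_{-i}).$$
So we must show that
$$\sum_vh(v)W(v)\ge\tfrac12\sum_i\lambda_i\alpha_i.\tag{3}$$

Fix $\eta>0$. Consider simultaneous first-price auctions for the items, with types drawn proportionally to $h$. A type $v_i$ may submit any bid vector $a$ with entries in $\{0,\eta,2\eta,\dots\}$ that is *covered*, meaning that $a(S)\le v_i(S)$ for all $S$. A covered bid never yields negative utility. This game is finite, so it has a mixed Bayes–Nash equilibrium.

Let $U_i$ be the equilibrium utility of bidder $i$ and let $R_j$ be the revenue from item $j$, both summed with the unnormalized weights $h$. Then
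$$\sum_vh(v)W(v)\ge\sum_iU_i+\sum_jR_j.\tag{4}$$

Fix $i$ with $\lambda_i>0$. Let $\pi$ be the vector of highest opposing bids when $v_{-i}\sim\tau_i$. Since $h\ge\lambda_i\,p_i\otimes\tau_i$, we have $\lambda_i\mathbb E\pi_j\le R_j$.

Let bidder $i$ deviate as follows. She draws fresh valuations $v'_{-i}\sim p_{-i}$ and puts $S=X_i^*(v_i,v'_{-i})$. She draws an independent copy $\pi'$ of $\pi$ and puts $a_j=\pi'_j+\eta$. She picks a maximal $T\subseteq S$ with $v_i(T)\le a(T)$. Finally, she bids $a$ on $S\setminus T$ and 0 elsewhere.

This bid is covered. Indeed, a nonempty $T'\subseteq S\setminus T$ with $v_i(T')\le a(T')$ could be added to $T$ by subadditivity.

Let $A=\{j\in S:\pi'_j\ge\pi_j\}$. Against $\pi$, she wins all of $A\setminus T$, so her utility is at least
$$v_i(A\setminus T)-a(S\setminus T)\ge v_i(A)-v_i(T)-a(S\setminus T)\ge v_i(A)-a(S).$$
Under $p_i\otimes\tau_i$, the vectors $\pi$ and $\pi'$ are i.i.d. and independent of $(v_i,S)$. Exchanging them turns $A$ into a set $A'$ with $A\cup A'=S$. Hence $\mathbb Ev_i(A)\ge\frac12\mathbb Ev_i(S)=\frac12\alpha_i$.

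The deviation has nonnegative utility at every type profile. Its utility under the weights $h$ is therefore at least its utility under the smaller weights $\lambda_i\,p_i\otimes\tau_i$. Writing $y_{ij}=\Pr_p[j\in X_i^*]$, the equilibrium condition gives
$$U_i\ge\tfrac12\lambda_i\alpha_i-\sum_jy_{ij}R_j-\lambda_i\eta|J|.$$
This also holds when $\lambda_i=0$, since $U_i\ge0$. Substitute it into (4), use $\sum_iy_{ij}\le1$, and let $\eta\to0$ to obtain (3). ∎

Without subadditivity, almost nothing can be protected. We use an instance that Babaioff, Immorlica and Kleinberg [BIK07] introduced for online selection.

**Theorem 10.** *For every $k\ge2$ there is an independent market with $n=k^{k+1}$ single-minded bidders and $\mathbb EW\ge k/2$ that has the following property. In any deficit-free auction, if a strategy profile gives everyone nonnegative expected utility at every type profile, then the amounts that its strategies guarantee sum to at most 2.*

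*Proof.* Form $k^k$ groups of $k$ bidders. Create one item, with reserve price 0, for each pair of bidders from different groups. Each bidder is present with probability $\xi=1/k$. A present bidder has value 1 if she gets every item whose pair contains her, and value 0 otherwise.

Then $W(N)$ is the largest number of present bidders in one group. Some group is entirely present with probability at least $1-1/e$, so $\mathbb EW\ge k/2$.

Let $g_i(N)$ be the utility of $i$ under the given profile, and let $c_i$ be the amount that her strategy guarantees. These satisfy the hypotheses of Lemma 3. Let $\mathcal B$ consist of the sets with at most one bidder from each group. On $\mathcal B$ we have $W\le1$, and under $\mu$ each group is occupied with probability $k/(2k-1)>1/2$. Since $\xi n=k^k$, Lemma 3 gives $\sum_ic_i\le2$. ∎

## 7 Necessity of Privacy

Mechanism 1 relies on the other bidders knowing nothing about a bidder's valuation beyond its distribution. In this section, the valuations remain independent, but a type may also contain information about other bidders.

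We say that valuations *leak with probability $\rho$* if, for each $i$, there is a function $\ell_i$ of $\theta_{-i}$ with the following property. Conditionally on $v_i$, it equals $v_i$ with probability $\rho$ and equals a blank symbol $\bot$ otherwise. Public valuations are the case $\rho=1$.

**Theorem 11.** *Suppose valuations are independent and leak with probability $\rho>0$. If a rule is resiliently implementable with any deposit, then there are functions $f_i$ such that $F(\theta)=\sum_if_i(v_i)$ on the support of $p$.*

*In particular, suppose $n$ unit-demand bidders compete for $k$ identical items, where $1\le k<n$, and that some three values above the reserve price are possible for every bidder. Then no efficient rule is resiliently implementable.*

*Proof.* The quantity $F(\theta,b)$ depends on $\theta$ only through the valuations $v$. Put $\bar F(v)=\max_bF(\theta,b)$. Then $F\le\bar F$ everywhere, with equality on the support of $p$ by Lemma 1(1). Summing Lemma 1(2) over $i$ gives
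$$\mathbb E_q\bar F\ge\mathbb E_p\bar F\qquad\text{for every }q\in\textstyle\bigcap_iQ_i.\tag{5}$$

Let $I$ be a set of at least two bidders. For $i\in I$, let $\psi_i$ be a function of $v_i$ with mean zero and $|\psi_i|\le1$, and set $\psi_i(\bot)=0$. Put $\phi_i(\theta_i)=\mathbb E[\psi_i(\ell_i)\mid\theta_i]$. Then $\mathbb E[\phi_i\mid v_i]=\rho\,\psi_i(v_i)$, and so $\phi_i$ has mean zero. Define the distribution
$$q(\theta)=\Bigl(1+\prod_{i\in I}\phi_i(\theta_i)\Bigr)\prod_{j=1}^np_j(\theta_j).$$

We claim that $q\in Q_i$ for every $i$. If $i\notin I$, the others simply sample $b_{-i}$ from its marginal under $q$. If $i\in I$, they report $b_{-i}$ with probability
$$\Bigl(1+\psi_i(\ell_i)\prod_{j\in I\setminus\{i\}}\phi_j(b_j)\Bigr)\prod_{j\ne i}p_j(b_j).$$
These probabilities are nonnegative, and they sum to 1 because $I\setminus\{i\}$ is nonempty. Averaging them conditionally on $\theta_i$ shows that $(\theta_i,b_{-i})$ has distribution $q$.

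Since the valuations are independent, (5) now reads
$$\rho^{|I|}\,\mathbb E_p\Bigl[\bar F(v)\prod_{i\in I}\psi_i(v_i)\Bigr]\ge0.$$
Negating one $\psi_i$ shows that equality holds. Products of mean-zero functions over all sets $I\subseteq[n]$ span the functions of $v$, and products over different sets are orthogonal. So $\bar F$ is a combination of products with $|I|\le1$. That is, $\bar F(v)=\sum_if_i(v_i)$.

For the last claim, let the three values be $x_1<x_2<x_3$. If bidder $i$ has value $x_2$ and all others have value $x_1$, an efficient rule serves her. Keeping this outcome and raising her value to $x_3$ shows that $f_i(x_3)-f_i(x_2)\ge x_3-x_2$. Raising all values from $x_2$ to $x_3$ therefore raises $\bar F$ by at least $n(x_3-x_2)$. But it raises the value of any allocation by at most $k(x_3-x_2)$, a contradiction. ∎

For gross substitutes, a rare leak does only limited damage to Mechanism 1. Suppose that for each $i$ there is an event of probability $1-\rho$, conditionally on which $v_i$ has its prior distribution and is independent of $\theta_{-i}$. On this event, truthful bidding earns her the full guarantee from Theorem 7. Off it, she earns at least 0. Hence $\Delta\le\rho\,\mathbb EW$, and by Theorem 5 no agent can gain more than this over her guarantee.

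## References

[AM02] L. M. Ausubel and P. R. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1), 2002.

[BIK07] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *SODA*, 2007.

[CK06] Y.-K. Che and J. Kim. Robustly collusion-proof implementation. *Econometrica*, 74(4), 2006.

[CR85] J. Crémer and M. H. Riordan. A sequential solution to the public goods problem. *Econometrica*, 53(1), 1985.

[Csó06] E. Csóka. Efficient teamwork. arXiv:cs/0602009, 2006.

[Csó21] E. Csóka. A robust efficient dynamic mechanism. arXiv:2110.15219, 2021.

[FFGL13] M. Feldman, H. Fu, N. Gravin, and B. Lucier. Simultaneous auctions are (almost) efficient. In *STOC*, 2013.

[GOC25] I. Geffner, C. Oesterheld, and V. Conitzer. Maximizing social welfare with side payments. arXiv:2508.07147, 2025.

[GS99] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 87(1), 1999.

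[HAS21] M. Hall-Andersen and N. I. Schwartzbach. Game theory on the blockchain: A model for games with smart contracts. In *SAGT*, 2021.

[HBF07] P. Harrenstein, F. Brandt, and F. Fischer. Commitment and extortion. In *AAMAS*, 2007.

[JW05] M. O. Jackson and S. Wilkie. Endogenous games and mechanisms: Side payments among players. *Review of Economic Studies*, 72(2), 2005.

[LS23] D. Landis and N. I. Schwartzbach. Stackelberg attacks on auctions and blockchain transaction fee mechanisms. In *ECAI*, 2023.

[LS24a] D. Landis and N. I. Schwartzbach. Which games are unaffected by absolute commitments? In *AAMAS*, 2024. Full version: arXiv:2305.04373.

[LS24b] D. Landis and N. I. Schwartzbach. Optimal MEV extraction using absolute commitments. arXiv:2410.13624, 2024.

[MT04] D. Monderer and M. Tennenholtz. K-implementation. *Journal of Artificial Intelligence Research*, 21, 2004.

[NS06] N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129(1), 2006.

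[Saf18] M. Safronov. Coalition-proof full efficient implementation. *Journal of Economic Theory*, 177, 2018.
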